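\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\smax}{smax}

\begin{document}
\title[Generic data and supporting halfspace algorithms]{Generic data do not
guarantee quadratic convergence of algorithms based on supporting halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's algorithms for convex inequalities and convex set intersections
converge multiple-term quadratically if a second order condition holds at the
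limit point. A convex function satisfies this condition almost everywhere, so
one may hope to remove it by randomizing the data. We show that random affine
perturbations and random starting points are not enough. For every summable
positive sequence, we construct a convex $\mathcal C^1$ function on $\R^3$,
with no critical point and smooth off one plane, on which the error ratios are
asymptotic to that sequence. This holds for an open set of starting points
and all small affine perturbations of the function and of its variable,
provided that at least three old halfspaces are stored and projections are
exact. We give a similar example for a convex set and a halfspace in $\R^4$,
with a longer memory. In the other direction, for any convex function with
subgradients bounded away from zero, the starting points in a ball from which
the algorithm fails to reach a level lower by $\delta$ at a quadratic rate
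have measure $O(\delta)$. This order is sharp.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the \emph{Convex Inequality Problem}
\[
\mbox{(CIP):}\quad\mbox{Given a convex }f:\R^n\to\R,\mbox{ find }x\mbox{ with }f(x)\le0,
\]
and the \emph{Set Intersection Problem}
\[
\mbox{(SIP):}\quad\mbox{Given closed convex }K_1,\dots,K_r\subset\R^n,
\mbox{ find }x\in K_1\cap\dots\cap K_r.
\]
A subgradient of $f$, or a projection onto $K_l$, yields a halfspace that
contains all solutions. Projecting onto such halfspaces is classical
\cite{Pol69,Rob76}, and Garc\'ia-Palomares \cite{GP98} obtained superlinear
convergence in this way for systems of smooth inequalities.

Pang \cite{Pan15,Pan14} treated nonsmooth problems by storing the halfspaces
of the last $\bar p$ iterations. Under a constraint qualification and for
large $\bar p$, the convergence is $\bar p$-term superlinear. It is
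$\bar p$-term quadratic if, at the limit point, the sets have the second order
supporting hyperplane (SOSH) property \cite[Theorem 3.10]{Pan14}, or $f$ is
strongly semismooth \cite[Theorem 4.4]{Pan14}. Hypotheses of this type also
govern the order of the semismooth Newton method \cite{QS93} and of the more
recent method of Charisopoulos and Davis \cite{CD22}. Locally Lipschitz
semialgebraic functions satisfy such a hypothesis with some exponent greater
than one \cite{BDL09}.

These hypotheses concern a single point, which the algorithm selects. By
Alexandrov's theorem \cite[Theorem 13.51]{RW98}, a convex function is strongly
semismooth at almost every point. When $n=1$, it follows that the hypothesis
holds for $f(x)\le c$ for almost every $c$. Randomization removes other
exceptional behavior too: random starting points keep gradient descent from
converging to strict saddles \cite{LSJR16}, and random translations make
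semialgebraic sets transversal \cite{DIL15}. We ask whether it can replace the
second order hypotheses in \cite{Pan14}. A kink of $f$ can attract the
iterates, so the question is of most interest when $f$ is $\mathcal C^1$.

\subsection{Contributions of this paper}

We answer the question in the negative. Let $\{\epsilon_i\}$ be any summable
positive sequence. Theorem \ref{thm:CIP} gives a convex $\mathcal C^1$ function
$f$ on $\R^n$, $n\ge3$, which has no critical point and is $\mathcal C^\infty$
off one hyperplane. For every $\bar p\ge3$, Pang's algorithm with exact
projections, applied to
\[
f(Ax+a)+\ip vx\le c,
\]
converges to a point $\bar x$ with
$\|x_{i+1}-\bar x\|/\|x_i-\bar x\|\sim\epsilon_i$ for \emph{all} data
$(A,a,v,c,x_0)$ in an open set. With $\epsilon_i=i^{-2}$, there is no
multiple-term convergence of any order greater than one. For $0<\alpha<1$
there is also such a function with $\alpha$-H\"older gradient for which the
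order is exactly $1+\alpha$. Theorem \ref{thm:SIP} is the analogue for the SIP
with $n\ge4$ and $\bar p\ge8$. There $K_1$ is fixed, and $K_2$ ranges over an
open set of halfspaces.

A single slow orbit is easy to produce; see \cite{BP22} for other convex
examples built around a prescribed orbit. The difficulty is that our slow
orbits fill only a surface, and this surface moves with the perturbation. We
make the algorithm find it. The first three iterations erase the starting
point. The next two measure the two parameters on which the surface depends,
and the results are kept in two stored halfspaces. A vertex of the quadratic
program then combines the measurements into one point. Near that point $f$
solves a partial differential equation, chosen so that the next iterate lies
exactly on the surface.

Lastly, we show what randomization does give. For any convex $f$ with
subgradients bounded away from zero, and a target level $\delta$ below the
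initial value, the convergence is quadratic or finite except for a set of
starting points of measure $O(\delta)$ in a ball (Theorem \ref{thm:near}).
Example \ref{ex:sharp} shows that this order is sharp.

\subsection{Notation}

We write $\B(x,r)$ for a closed ball, $|E|$ for Lebesgue outer measure, $\Lip$
for the Lipschitz constant, and $a_+=\max(a,0)$. The relation $a_i\sim b_i$
means $a_i/b_i\to1$. Points of $\R^3$ are written $z=(y,t)$ with $y=(s,u)$,
and subscripts and bars pass to the coordinates.

\section{Preliminary results}

We use Algorithms 4.1 and 3.1 of \cite{Pan14} with all halfspaces in the window
and with exact projections. We allow $\bar p=\infty$. Both algorithms stop at a
feasible point.

\begin{algorithm}\label{alg:CIP}
(SGQP algorithm for the CIP) At iteration $i$, choose $g_i\in\partial f(x_i)$
and generate $\{x:f(x_i)+\ip{g_i}{x-x_i}\le0\}$. Let $x_{i+1}$ be the
projection of $x_i$ onto the intersection of the halfspaces generated at
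iterations $\max(i-\bar p,0),\dots,i$.
\end{algorithm}

\begin{algorithm}\label{alg:SIP}
(SHQP algorithm for the SIP) At iteration $i$, for each $l$ with
$x_i\notin K_l$, generate
$\{x:\ip{x_i-P_{K_l}(x_i)}{x-P_{K_l}(x_i)}\le0\}$. Define $x_{i+1}$ as in
Algorithm \ref{alg:CIP}.
\end{algorithm}

Both of our examples reduce to the following iteration, in which the
perturbation appears only as an unknown metric.

\begin{defn}
(Model iteration) Let $\psi:\R^2\to\R$ be convex and $\mathcal C^1$, let
$\tau\ge0$, and let $W$ be a symmetric positive definite $3\times3$ matrix. If
$t<\psi(y)$, the \emph{contact point} of $z=(y,t)$ is the minimizer
$\tilde y$ of $\|\cdot-y\|^2+\tau(\psi(\cdot)-t)_+^2$. It is the unique
solution of
\begin{equation}\label{eq:contact}
y=\tilde y+\tau(\psi(\tilde y)-t)\nabla\psi(\tilde y),\qquad\psi(\tilde y)>t.
\end{equation}
The \emph{cut} at $z$ is the affine function $L$ tangent to $\psi$ at
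$\tilde y$, and its \emph{normal} is $\nu(L):=(-\nabla L,1)$. Given $z_i$ with
cut $L_i$, let $z_{i+1}$ be the projection of $z_i$, in the norm
$\ip z{W^{-1}z}^{1/2}$, onto
\[
\{(y,t):t\ge L_j(y)\mbox{ for }\max(i-\bar p,0)\le j\le i\}.
\]
\end{defn}

Thus $z_{i+1}$ is the unique point of this polyhedron such that
\begin{equation}\label{eq:KKT}
z_{i+1}-z_i=W\sum_j\mu_j\nu(L_j),\qquad\mu_j\ge0,
\end{equation}
where the sum is over stored cuts that are tight at $z_{i+1}$. Define
\[
\omega=(p,q):=\Big(\frac{W_{11}}{W_{33}},\frac{W_{13}}{W_{33}}\Big),
\qquad
\gamma_\omega(\theta):=\frac{p\theta-q}{p\theta^2-2q\theta+1}.
\]
For $W=I$ we have $\omega=\bar\omega:=(1,0)$.

\begin{lem}\label{lem:planar}
(Planar steps) Suppose $L_i$ does not depend on $u$, has slope $\theta$, and is
the only cut in \eqref{eq:KKT}. Then
\begin{equation}\label{eq:planar}
s_{i+1}=s_i-(L_i(s_i)-t_i)\gamma_\omega(\theta),\qquad t_{i+1}=L_i(s_{i+1}).
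\end{equation}
\end{lem}
\begin{proof}
With $\nu=(-\theta,0,1)$, the step is $(L_i(s_i)-t_i)W\nu/\ip\nu{W\nu}$.
\end{proof}

To glue convex functions, we use the standard regularized maximum
\cite[Chapter I]{Dem}. Let $\smax(a_0,\dots,a_k)$ be the convolution of
$\max_ja_j$ with a product of smooth even probability densities supported in
$[-0.05,0.05]$. It is $\mathcal C^\infty$, convex, Lipschitz and nondecreasing
in each variable. It equals $a_j$ when $a_j$ exceeds every other entry by at
least $0.1$.

\section{A slow orbit for each metric}\label{sec:tail}

Fix a summable positive sequence $\{\epsilon_i\}$. Our conclusions are
asymptotic, so we may change finitely many terms and assume that
$\sum_{i\ge8}\epsilon_i\le1/500$. The slow part of the orbit will begin at
index $9$. For $i\ge9$, put
\[
b_9=1,\qquad b_{i+1}=\epsilon_{i-1}b_i,\qquad\Delta_i=5\epsilon_{i-1},\qquad
\theta_i=\frac12-\sum_{j=9}^i\Delta_j\in[0.49,0.5].
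\]
Let $\sigma$ be a smooth convex function with $\sigma(x)=x_+$ for $|x|\ge1/4$,
and let
\[
g(r):=\sum_{i\ge9}\Delta_ib_i\,\sigma(1-r/b_i).
\]
Then $g$ is convex, $\mathcal C^1$ on $\R$ and $\mathcal C^\infty$ off $0$. It
satisfies $|g'|\le0.01$, it vanishes on $[5/4,\infty)$, and
\begin{equation}\label{eq:flat}
g(r)=\sum_{j=9}^i\Delta_j(b_j-r)\quad\mbox{ for }
r\in J_i:=[\tfrac54b_{i+1},\tfrac34b_i].
\end{equation}

For $\omega$ near $\bar\omega$, all the numbers
$\gamma_i:=\gamma_\omega(\theta_i)$ lie in $[0.37,0.43]$. Define
\[
r_i(\omega):=\sum_{j\ge i}\frac{5\gamma_jb_{j+1}}{\prod_{k=i}^j(1+\gamma_k\Delta_k)}.
\]
The series converges uniformly for complex $\omega$ near $\bar\omega$, so $r_i$
is analytic. Since $\Delta_ib_i=5b_{i+1}$, we have
\begin{equation}\label{eq:r}
r_{i+1}=r_i-\gamma_i\Delta_i(b_i-r_i),\qquad
\tfrac74b_{i+1}\le r_i\le\tfrac94b_{i+1}.
\end{equation}

\begin{lem}\label{lem:tail}
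(Slow orbit) Let $\ell$ be an affine function of $s$ with slope $1/2$. Let
$s^*\in\R$, $\lambda>0$, $0\le\tau\le0.1$, and
\[
\psi(s,u)=\ell(s)+\lambda g\big((s-s^*)/\lambda\big).
\]
For $W$ near $I$, start the model iteration, with any $\bar p$, at a point
$z_9$ such that
\begin{equation}\label{eq:target}
s_9=s^*+\lambda r_9(\omega),\qquad t_9=\ell(s_9).
\end{equation}
Then for all $i\ge9$ only $L_i$ appears in \eqref{eq:KKT}, and we have
$s_i=s^*+\lambda r_i(\omega)$ and $t_i\ge\ell(s_i)$. The orbit has length
$O(\lambda)$, and $(z_{i+1}-z_i)/b_{i+1}$ converges to a nonzero vector.
\end{lem}
\begin{proof}
Let $M_8=\ell$. For $i\ge9$, let $M_i$ be the affine function that agrees with
$\psi$ for $s\in s^*+\lambda J_i$; it has slope $\theta_i$. Suppose inductively
that $s_i=s^*+\lambda r_i$ and $t_i=M_{i-1}(s_i)$. By \eqref{eq:flat},
\[
F_i:=M_i(s_i)-t_i=\lambda\Delta_i(b_i-r_i)\in(0,5\lambda b_{i+1}].
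\]
The solution of \eqref{eq:contact} with $M_i$ in place of $\psi$ has
$\tilde s=s_i-\tau F_i\theta_i/(1+\tau\theta_i^2)$. This is within
$\lambda b_{i+1}/4$ of $s_i$, so it is interior to $s^*+\lambda J_i$. Hence
$L_i=M_i$.

For $W$ near $I$, we have $\ip{\nu(M_j)}{W\nu(M_i)}>0$ for all $j\ge8$. So a
step along $W\nu(M_i)$ preserves every inequality $t\ge M_j(s)$ with
$8\le j<i$, and only $L_i$ appears in \eqref{eq:KKT}. Lemma \ref{lem:planar}
and \eqref{eq:r} complete the induction. The last sentence of the lemma follows
because $F_i/b_{i+1}\to5\lambda$ and $\nu(M_i)$ converges.
\end{proof}

\begin{rem}\label{rem:holder}
(H\"older gradients) Given $0<\alpha<1$, we may define the sequences by
$b_{i+1}=\epsilon b_i^{1+\alpha}$, with $\epsilon>0$ small. Then
$\Delta_i=5\epsilon b_i^\alpha$. Since $b_i$ decreases at least geometrically,
\[
|g'(r)-g'(r')|\le C\sum_ib_i^\alpha\min(1,|r-r'|/b_i)\le C'|r-r'|^\alpha.
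\]
\end{rem}

\section{Steering the iterates onto the slow orbit}

Condition \eqref{eq:target} is an equation that depends on $W$. In this section
we build one function $\psi$ for which it holds on an open set of pairs
$(z_0,W)$.

\subsection{A reference orbit}

Table \ref{tab:orbit} defines affine functions $\ell_0,\dots,\ell_8$, with
normals $\nu_j:=\nu(\ell_j)$, and points $\bar z_0,\dots,\bar z_9$. We put
$s^*:=\bar s_9=-92.4$.

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|l|l|l}
i&\ell_i(s,u)&\bar z_i=(\bar s_i,\bar u_i,\bar t_i)&\bar z_{i+1}-\bar z_i\\\hline
0&-4u&(312,-772,-312)&200\nu_0\\
1&4s-u&(312,28,-112)&74\nu_1\\
2&7u&(16,102,-38)&12\nu_0+4\nu_1+22\nu_2\\
3&3s+250&(0,0,0)&25\nu_3\\
4&2s+225&(-75,0,25)&10\nu_4\\
5&-s-3u-42&(-95,0,35)&\frac13\nu_4+\frac53\nu_5\\
6&-s+6u-78&(-94,5,37)&\frac13\nu_4+\nu_5+\frac23\nu_6\\
7&-s+u-54&(-93,4,39)&\frac13\nu_4+\frac16\nu_5+\frac32\nu_7\\
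8&s/2+88&(-92,3,41)&\frac45\nu_8\\
9&&(-92.4,\,3,\,41.8)&
\end{array}
\]
\caption{The reference orbit.}\label{tab:orbit}
\end{table}

\begin{table}[ht]
{\small
\[
\begin{array}{c|rrrrrrrrr}
i\backslash j&0&1&2&3&4&5&6&7&8\\\hline
0&3400&2332&-5092&1498&1161&2274&-4710&-826&556\\
1&0&1332&308&1298&961&-326&-110&-226&356\\
2&-370&0&752&336&295&-326&556&70&134\\
3&0&0&0&250&225&-42&-78&-54&88\\
4&-25&-325&-25&0&50&8&-28&-4&25.5\\
5&-35&-415&-35&-70&0&18&-18&6&5.5\\
6&-57&-418&-2&-69&0&0&9&8&4\\
7&-55&-415&-11&-68&0&0&0&4&2.5\\
8&-53&-412&-20&-67&0&0&-9&0&1\\
9&-53.8&-414.4&-20.8&-69&-1.6&-0.4&-9.4&-0.4&0
\end{array}
\]}
\caption{The values $\ell_j(\bar y_i)-\bar t_i$.}\label{tab:values}
\end{table}

Let $A_i$ be the set of indices in the last column of row $i$ of Table
\ref{tab:orbit}. Note that $A_i\subset\{i-3,\dots,i\}$. The two tables show the
following.
\begin{enumerate}
\item[(P1)] For $i\le8$, the value $\ell_i(\bar y_i)$ exceeds every other
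$\ell_j(\bar y_i)$ by at least $1$. The value $\ell_8(\bar y_9)$ exceeds every
other $\ell_j(\bar y_9)$ by at least $0.4$.
\item[(P2)] For $j\le i\le8$, we have $\bar t_{i+1}\ge\ell_j(\bar y_{i+1})$,
with equality exactly when $j\in A_i$. The normals $\nu_j$, $j\in A_i$, are
linearly independent, and $\bar z_{i+1}-\bar z_i$ is a strictly positive
combination of them.
\end{enumerate}

\subsection{Measuring the metric}

We shall bend $\ell_4$ and $\ell_5$ so that the cuts record where they were
generated. For $j=4,5$, write $\ell_j=\theta_js+m_ju+\beta_j$ and put
\begin{equation}\label{eq:family}
L_j^\xi(s,u):=\theta_js+\beta_j+\xi(s-\bar s_j)-\chi(\xi)
+m_ju\sqrt{1+\tau(\theta_j+\xi)^2}.
\end{equation}
Here $\chi(\xi)=\xi^2/2$ near $0$; we specify $\chi$ elsewhere later. The
square root is chosen so that
\begin{equation}\label{eq:depth}
\frac{L_j^\xi(y)-t}{\sqrt{1+\tau\|\nabla L_j^\xi\|^2}}
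=\frac1{\sqrt{1+\tau m_j^2}}
\left[\frac{\theta_js+\beta_j+\xi(s-\bar s_j)-\chi(\xi)-t}
{\sqrt{1+\tau(\theta_j+\xi)^2}}+m_ju\right].
\end{equation}
For $(s,t,\tau)$ near $(\bar s_j,\bar t_j,0)$, this expression has a unique
critical point $\xi=\Xi_j(s,t,\tau)$ near $0$. The function $\Xi_j$ is smooth,
\emph{does not depend on $u$}, and satisfies $\Xi_j(s,t,0)=s-\bar s_j$.

We now define smooth functions of $(\omega,\lambda,\tau)$ near
$(\bar\omega,0,0)$. Let $(s_4,t_4)$ be the result of the step \eqref{eq:planar}
from $(0,0)$ with the cut $\ell_3$, and put $\xi_4=\Xi_4(s_4,t_4,\tau)$. Since
$m_4=0$, the cut $L_4^{\xi_4}$ does not depend on $u$. Let $(s_5,t_5)$ be the
result of the step \eqref{eq:planar} from $(s_4,t_4)$ with this cut, and put
$\xi_5=\Xi_5(s_5,t_5,\tau)$. Consider the line
\begin{equation}\label{eq:line}
t=L_4^{\xi_4}(y)=L_5^{\xi_5}(y).
\end{equation}
Let $Z$ be its intersection with the plane $\Pi:=\{t=\ell_6(y)\}$, and let $T$
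be its intersection with the plane
\begin{equation}\label{eq:T}
s-(\ell_8(s)-t)\gamma_\omega(1/2)=s^*+\lambda r_9(\omega).
\end{equation}
At $(\bar\omega,0,0)$ the line has direction $(1,-1,2)$, both intersections are
transversal, $Z=\bar z_7$ and $T=\bar z_8$. The iterate $z_7$ will be $Z$, and
we want $z_8$ to be $T$.

\begin{lem}\label{lem:measure}
(The vertex determines the parameters) Let $\lambda=\tau=0$. Then
$\omega\mapsto Z$ is a local diffeomorphism into $\Pi$ at $\bar\omega$. For the
variation $d\omega$ that gives $dZ=(1,-1,-7)$, we have $\ip{\nu_7}{dT}>0$.
\end{lem}
\begin{proof}
At $\bar\omega$ and for fixed $\theta$, we have
$d\gamma(\theta)=(\theta\,dp+(\theta^2-1)\,dq)/(1+\theta^2)^2$. So $d\gamma(3)$
and $d\gamma(2)$ are linearly independent, and
\begin{equation}\label{eq:relation}
7\,d\gamma(1/2)=100\,d\gamma(2)-192\,d\gamma(3).
\end{equation}
The definitions give
\[
\xi_4=75-250\gamma_\omega(3),\qquad
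\xi_5=20+\xi_4-(50-\xi_4+\xi_4^2/2)\gamma_\omega(2+\xi_4),
\]
and therefore
\[
d\xi_4=-250\,d\gamma(3),\qquad d\xi_5=\tfrac{37}5d\xi_4-50\,d\gamma(2).
\]
Differentiating the equations for $Z$ gives
\[
\ip{\nu_4}{dZ}=-18\,d\xi_4,\qquad\ip{\nu_5}{dZ}=2\,d\xi_5,\qquad\ip{\nu_6}{dZ}=0.
\]
Hence $d\omega\mapsto dZ$ is injective, which proves the first claim.

The vector $(1,-1,-7)$ is parallel to $\Pi$, and corresponds to $d\xi_4=1/2$
and $d\xi_5=-9/2$. Then $d\gamma(3)<0<d\gamma(2)$, so $d\gamma(1/2)>0$ by
\eqref{eq:relation}. The equations for $T$ give
\[
\ip{\nu_4}{dT}=-\tfrac{17}2,\qquad\ip{\nu_5}{dT}=-\tfrac{27}2,\qquad
\ip{(\tfrac45,0,\tfrac25)}{dT}=d\gamma(1/2).
\]
Since $\nu_7=\frac13\nu_4-\frac13\nu_5+\frac52(\frac45,0,\frac25)$, we get
$\ip{\nu_7}{dT}=\frac53+\frac52d\gamma(1/2)>0$.
\end{proof}

\subsection{Aiming at the slow orbit}

The sign in Lemma \ref{lem:measure} is what allows the next function to be
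convex.

\begin{lem}\label{lem:aim}
(Aiming) There are functions $\phi_{\lambda,\tau}$ on a fixed neighborhood of
$\bar y_7$, jointly smooth in $(y,\lambda,\tau)$ for small $(\lambda,\tau)$,
with the following properties.
\begin{enumerate}
\item $\phi_{0,0}$ is tangent to $\ell_7$ at $\bar y_7$, and its Hessian there
is positive definite.
\item For $(\omega,\lambda,\tau)$ near $(\bar\omega,0,0)$, the graph of the cut
of $\phi_{\lambda,\tau}$ at $Z$ passes through $T$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma \ref{lem:measure}, for small $(\lambda,\tau)$ we may regard
$T=(T^y,T^t)$ as a smooth function of $Z\in\Pi$. For $(y,\varphi,P)$ near
$(\bar y_7,\ell_7(\bar y_7),\nabla\ell_7)$, let $Z_\tau(y,\varphi,P)$ be the
point where the line $\{(y+\tau dP,\varphi-d):d\in\R\}$ meets $\Pi$. By
\eqref{eq:contact}, property (2) holds if $\phi=\phi_{\lambda,\tau}$ solves the
first order equation
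\begin{equation}\label{eq:PDE}
\phi(y)+\ip{\nabla\phi(y)}{T^y-y}=T^t,\qquad\mbox{where }
T=T\big(Z_\tau(y,\phi(y),\nabla\phi(y))\big).
\end{equation}

For $\lambda=\tau=0$ we have $Z_0=(y,\ell_6(y))$. The equation is then linear,
and its characteristic direction at $\bar y_7$ is
$e:=\bar y_8-\bar y_7=(1,-1)$. On the line $\bar y_7+\R e'$, where
$e':=(1,1)$, prescribe the values $\ell_7(y)+N\|y-\bar y_7\|^2$. This Cauchy
problem is noncharacteristic. The method of characteristics
\cite[Section 3.2]{Eva10}, with $\lambda$ and $\tau$ as additional variables,
gives a solution that is smooth near $(\bar y_7,0,0)$.

Since $\ell_7(\bar y_8)=\bar t_8$, the function $\phi_{0,0}$ is tangent to
$\ell_7$ at $\bar y_7$. Let $H$ be its Hessian there. Differentiating
\eqref{eq:PDE} in a direction $v\in\R^2$ gives
\[
\ip{He}v=\ip{\nu_7}{dT},\qquad\mbox{where }dZ=(v,\ip{\nabla\ell_6}v).
\]
So $He$ does not depend on $N$. For $v=e$ we have $dZ=(1,-1,-7)$, and Lemma
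\ref{lem:measure} gives $\ip{He}e>0$. Finally $\ip{He'}{e'}=4N$, so $H$ is
positive definite when $N$ is large.
\end{proof}

\begin{prop}\label{prop:model}
(Slow convergence for an open set of metrics) For every sufficiently small
$\tau\ge0$, there is a convex Lipschitz $\mathcal C^1$ function
$\psi:\R^2\to\R$, which is $\mathcal C^\infty$ off the line $s=s^*$, with the
following property. For all $(z_0,W)$ near $(\bar z_0,I)$, the model iteration
produces the same infinite sequence for every $\bar p\ge3$, and:
\begin{enumerate}
\item $L_0=\ell_0$, and for $i\ge8$ only $L_i$ appears in \eqref{eq:KKT};
\item $s_i\to s^*$, and $(z_{i+1}-z_i)/b_{i+1}$ converges to a nonzero vector.
\end{enumerate}
In the case of Remark \ref{rem:holder}, $\nabla\psi$ is $\alpha$-H\"older.
\end{prop}
\begin{proof}
We first fix a small $\rho>0$, and then take $\lambda>0$ and $\tau\ge0$ small
depending on $\rho$.

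\textbf{Step 1: The pieces.}
For $j\in\{0,1,2,3,6\}$, let $\psi_j=\ell_j$. Let $\chi$ be a smooth function on
$(-2\rho,2\rho)$ that equals $\xi^2/2$ on $[-\rho,\rho]$, satisfies
$\chi''\ge1$, and tends to $\infty$ at both ends. For $j=4,5$, let
\[
\psi_j:=\max_{|\xi|<2\rho}L_j^\xi.
\]
These functions are convex. For small $\tau$ they are smooth on
$\B(0,2\cdot10^4)$, because there
$\partial_\xi^2L_j^\xi\le-1+3\tau|u|<0$.

Let $Q(y)=\frac12\ip{Hy}y$, with $H$ as in the proof of Lemma \ref{lem:aim}.
Let $\hat Q$ be a smooth convex Lipschitz function equal to $Q$ on $\B(0,2)$;
a suitable convex function of $\sqrt Q$ will do. Let $\zeta$ be a smooth
function supported in $\B(0,2)$ and equal to $1$ on $\B(0,1)$. With
$y'=y-\bar y_7$, put
\[
\psi_7(y):=\ell_7(y)+\rho^2\hat Q(y'/\rho)
+\zeta(y'/\rho)\big[\phi_{\lambda,\tau}(y)-\ell_7(y)-Q(y')\big].
\]
For $\lambda=\tau=0$ the bracket vanishes to third order at $\bar y_7$. Hence
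the last term has $\mathcal C^2$ norm $O(\rho)$ once $\lambda$ and $\tau$ are
small. On its support the other terms have Hessian $H$, so $\psi_7$ is convex.
It equals $\phi_{\lambda,\tau}$ on $\B(\bar y_7,\rho)$. Finally, put
\[
\psi_8:=\ell_8+\lambda g\big((s-s^*)/\lambda\big),\qquad
\psi_9:=20\sqrt{1+\|y\|^2}-40000,
\]
and let $\psi:=\smax(\psi_0,\dots,\psi_9)$.

For $j\le8$ we have $\psi_j\le8\|y\|+300$, so $\psi=\psi_9$ outside
$\B(0,10^4)$. Thus $\psi$ is convex and has the stated regularity. At the ten
points $\bar y_i$, we have $|\psi_j-\ell_j|<0.1$ for $j\le8$, and
$\psi_9<-20000$. By (P1), $\psi=\psi_i$ near $\bar y_i$ for $i\le8$, and
$\psi=\psi_8$ near $\bar y_9$. Also $\psi_8=\ell_8$ near $\bar y_8$. These
neighborhoods can be chosen independent of $\lambda$ and $\tau$.

\textbf{Step 2: The active sets persist.}
Let $(z_0,W,\lambda,\tau)\to(\bar z_0,I,0,0)$, and argue by induction on
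$i\le8$. If $z_i\to\bar z_i$, then its contact point tends to $\bar y_i$, and
$L_i\to\ell_i$. Solve \eqref{eq:KKT} together with the equations
$t_{i+1}=L_j(y_{i+1})$, $j\in A_i$. By (P2), this linear system is nonsingular,
its solution tends to $\bar z_{i+1}$, its multipliers are eventually positive,
and every other cut $L_j$ with $j\le i$ is eventually satisfied strictly. So
the solution is the next iterate for every $\bar p\ge3$. In particular,
$L_i=\ell_i$ for $i\in\{0,1,2,3,6,8\}$ once the parameters are close enough to
their limits.

\textbf{Step 3: Exact values of the iterates.}
Since $A_2=\{0,1,2\}$, we have $z_3=0$ for all $z_0$ and $W$ under
consideration. For $j=4,5$, the cut at $z_j$ is one of the functions $L_j^\xi$,
and $\xi$ maximizes \eqref{eq:depth} at $z_j$. For $\tau=0$ this follows from
the definition of $\psi_j$. For $\tau>0$, the left side of \eqref{eq:depth} is
a fixed multiple of the signed distance from $z_j$ to $\{t\ge L_j^\xi(y)\}$ in
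the norm $(\|y\|^2+\tau t^2)^{1/2}$. Among halfspaces that contain the epigraph
of $\psi_j$, the one supporting it at the point nearest to $z_j$ is farthest
from $z_j$, which gives the claim. By Step 2 the maximizer is near $0$, so it
equals $\Xi_j(s_j,t_j,\tau)$.

As $A_3=\{3\}$ and $A_4=\{4\}$, Lemma \ref{lem:planar} now shows that $L_4$
and $L_5$ are the two functions in \eqref{eq:line}. Since $A_6=\{4,5,6\}$, we
have $z_7=Z$. By Lemma \ref{lem:aim}, the graph of $L_7$ contains $T$, and
$A_7=\{4,5,7\}$ gives $z_8=T$. Finally, $A_8=\{8\}$, \eqref{eq:planar} and
\eqref{eq:T} show that $z_9$ satisfies \eqref{eq:target} with $\ell=\ell_8$.

\textbf{Step 4: The rest of the orbit.}
The orbit in Lemma \ref{lem:tail} has length $O(\lambda)$, so it stays near
$\bar z_9$. There $\psi=\psi_8$, and the cuts $L_0,\dots,L_7$ hold strictly by
(P2). The cut $L_8$ holds by Lemma \ref{lem:tail}. So this orbit is the
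continuation of $z_0,\dots,z_9$, and (1) and (2) follow.
\end{proof}

\section{Slow convergence for the CIP and the SIP}

\begin{thm}\label{thm:CIP}
(Slow convergence for the CIP) Let $n\ge3$, and let $\{\epsilon_i\}$ be a
summable positive sequence. There is a convex $\mathcal C^1$ function
$f:\R^n\to\R$, with no critical point and $\mathcal C^\infty$ off a hyperplane
$\Sigma$, with the following property. For all $(A,a,v,c,x_0)$ in a
neighborhood of $(I,0,0,0,0)$ and all $3\le\bar p\le\infty$, Algorithm
\ref{alg:CIP} applied to
\begin{equation}\label{eq:perturbed}
x\mapsto f(Ax+a)+\ip vx-c
\end{equation}
produces an infinite sequence converging to a point $\bar x$ with
$A\bar x+a\in\Sigma$, and
\begin{equation}\label{eq:ratios}
\frac{\|x_{i+1}-\bar x\|}{\|x_i-\bar x\|}\sim\epsilon_i.
\end{equation}
For each $0<\alpha<1$, the sequence $\{\epsilon_i\}$ and the function $f$ can be
chosen so that $\nabla f$ is $\alpha$-H\"older and
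$\|x_{i+1}-\bar x\|/\|x_i-\bar x\|^{1+\alpha}$ has a finite positive limit.
\end{thm}
\begin{proof}
Take $\psi$ from Proposition \ref{prop:model} with $\tau=0$, and let
$f_0(y,t)=\psi(y)-t$. Let $E:\R^n\to\R^3$ select the first three coordinates,
and put $f(x)=f_0(\bar z_0+Ex)$. With $e_3=(0,0,1)$ we have
$f_0(z)+h=f_0(z-he_3)$ for all real $h$. So \eqref{eq:perturbed} equals
$f_0\circ\Phi$, where
\[
\Phi(x):=\bar z_0+E(Ax+a)-(\ip vx-c)e_3.
\]
Let $B=EA-e_3v^T$ be the linear part of $\Phi$, and let $W=BB^T$. The halfspace
generated at $x$ is the preimage under $\Phi$ of $\{t\ge L(y)\}$, where $L$ is
the cut at $\Phi(x)$. The optimality conditions for the projection read
$x_{i+1}-x_i=B^T\sum_j\mu_j\nu(L_j)$. Hence $z_i=\Phi(x_i)$ follows the model
iteration, with $(z_0,W)$ near $(\bar z_0,I)$, and
\[
x_{i+1}-x_i=B^TW^{-1}(z_{i+1}-z_i).
\]
By Proposition \ref{prop:model}(2) and $b_{i+1}/b_i\to0$, the iterates converge
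to a point $\bar x$, and $\|x_i-\bar x\|\sim Cb_{i+1}$ for some $C>0$. As
$b_{i+2}/b_{i+1}=\epsilon_i$, this proves \eqref{eq:ratios}. The hyperplane
$\Sigma$ consists of the points with first coordinate $s^*-\bar s_0$. The last
assertion follows from Remark \ref{rem:holder}.
\end{proof}

\begin{rem}
(Consequences) With $\epsilon_i=i^{-2}$, we get
$\|x_{i+k}-\bar x\|/\|x_i-\bar x\|^\beta\to\infty$ for every $k\ge1$ and
$\beta>1$. This has positive probability under any distribution of the data
that charges the neighborhood in the theorem. Replacing $f$ by $Rf(\cdot/R)$
with $R$ large, we can make the neighborhood contain any given bounded set of
triples $(a,c,x_0)$, without shrinking it in $(A,v)$.
\end{rem}

\begin{thm}\label{thm:SIP}
(Slow convergence for the SIP) Let $n\ge4$, and let $\{\epsilon_i\}$ be a
summable positive sequence. There is a closed convex set $K_1\subset\R^n$ with
$\mathcal C^1$ boundary, which is $\mathcal C^\infty$ off a hyperplane, and a
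nonempty open set of pairs $(K_2,x_0)$, where $K_2$ is a halfspace, for which
the following hold.
\begin{enumerate}
\item The normals of $K_1$ and $K_2$ are linearly independent at every common
boundary point.
\item For $\bar p=\infty$, Algorithm \ref{alg:SIP} produces an infinite
sequence that converges to a point $\bar x$ and satisfies \eqref{eq:ratios}.
\item For $8\le\bar p<\infty$, it produces the same sequence with extra points
inserted. In particular, the error at each iteration is at least as large as
in (2).
\end{enumerate}
\end{thm}
\begin{proof}
Fix a small $\tau>0$, and take $\psi$ from Proposition \ref{prop:model}. Let
$D=\operatorname{diag}(1,1,\tau)$. First let $n=4$. We choose coordinates
$x=(z,h)\in\R^3\times\R$ in which the squared Euclidean norm is $z^TDz+h^2$,
and put
\[
K_1:=\{(z,h):t\ge\psi(y)\},\qquad K_2:=\{(z,h):h\le w^Tz+w_0\}.
\]
Here $w$ is near $(0,0,-\sqrt{1-\tau})$ and $w_0$ is near $0$. The point $x_0$
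is near $(\bar z_0,w^T\bar z_0)$ and outside $K_2$. Statement (1) holds because
$K_1$ is invariant in $h$ and $K_2$ is not.

Let $W=(D+ww^T)^{-1}$, which is near $I$. Let $(z_0,w^Tz_0+w_0)$ be the
projection of $x_0$ onto $K_2$, and let $\{z_i\}$ be the model iteration from
$z_0$. The projection of $(z,h)\notin K_1$ onto $K_1$ is
$(\tilde y,\psi(\tilde y),h)$, where $\tilde y$ is the contact point of $z$. So
it generates the halfspace $\{t\ge L(y)\}$, where $L$ is the cut at $z$.
Iteration $0$ generates $\{t\ge\ell_0(y)\}$ and $K_2$ itself.

We claim that $x_i=(z_i,w^Tz_i+w_0)$ for $i\ge1$, as long as $K_2$ is stored.
Put $\mu=-w^T(z_{i+1}-z_i)$. The normals $\nu(L_j)$ are uniformly bounded and
have last coordinate $1$, so \eqref{eq:KKT} gives $\mu>0$. Moreover,
\[
D(z_{i+1}-z_i)=\sum_j\mu_j\nu(L_j)+\mu w,\qquad h_{i+1}-h_i=-\mu.
\]
These are the optimality conditions for the projection in Algorithm
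\ref{alg:SIP}. At $i=0$, starting from $x_0$ instead of its projection only
increases the multiplier of $K_2$. This proves the claim, and (2) follows as in
Theorem \ref{thm:CIP}.

Now let $8\le\bar p<\infty$, and suppose that $K_2$ is no longer stored at the
point $x_i$ of the sequence in (2). Then $i\ge9$. All stored halfspaces contain
$K_1$, so the next iterate is $x'=P_{K_1}(x_i)$. Let $N_1$ and $N_2$ be the
outward unit normals of the newest halfspace and of $K_2$. Their inner product
has the sign of $\nu(L_i)^TD^{-1}w$, which is negative. Hence $x'\notin K_2$,
and the next iteration generates $K_2$ again. By Proposition
\ref{prop:model}(1), $x'-x_{i+1}=\mu'N_1+\mu''N_2$ with $\mu''>0$. This vector
is orthogonal to $N_1$, so $\mu'=-\mu''\ip{N_1}{N_2}>0$. Therefore $x'$ is
followed by $x_{i+1}$. Since $\|x_i-\bar x\|$ is nonincreasing, (3) follows.

For $n>4$, let $h\in\R^{n-3}$. As $K_1$ is invariant under all isometries of
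this factor, a rotation of $h$ reduces every halfspace near the ones above to
the case $n=4$.
\end{proof}

\section{Starting near the solution set}

We now show that the bad starting points are rare when the initial residual is
small. The method, in which a maximal function gives Lipschitz estimates
outside a small set, is modeled on that of Crippa and De Lellis \cite{CDL08}
for flows of Sobolev vector fields.

\begin{thm}\label{thm:near}
(Quadratic convergence from most nearby points) Let $f:\R^n\to\R$ be convex,
and suppose that all its subgradients on $\B(0,3)$ have norms in $[1,\Gamma]$.
There is a constant $C=C(n,\Gamma)$ with the following property. For every
$\delta>0$ and every $x_0\in\B(0,1)$ outside a set of measure at most
$C\delta$, Algorithm \ref{alg:CIP} applied to $f-f(x_0)+\delta$, with any
$\bar p\ge0$, either stops or converges to a solution $\bar x$ with
$\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2)$.
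\end{thm}
\begin{proof}
We may assume that $\delta\le1/2$. Below, $C$ denotes constants that depend
only on $n$ and $\Gamma$.

\textbf{Step 1: Good points.}
Let $E_\Lambda$ be the set of $x\in\B(0,2)$ such that
$\|v'-v\|\le\Lambda\|x'-x\|$ for all $x'\in\B(0,2)$, $v\in\partial f(x)$ and
$v'\in\partial f(x')$. At such points $f$ is differentiable. We claim that
\begin{equation}\label{eq:weak}
|\B(0,2)\setminus E_\Lambda|\le C/\Lambda.
\end{equation}
We may assume that $\Lambda\ge16\Gamma$, so that only $\|x'-x\|\le1/8$ matters.
The Laplacian of $f$ is a nonnegative measure $m$ with $m(\B(0,5/2))\le C$. By
the Hardy--Littlewood maximal inequality, all $x\in\B(0,2)$ outside a set of
measure $C/\Lambda'$ satisfy $m(\B(x,r))\le\Lambda'r^n$ for $r\le1/2$. For such
$x$, the nonnegative convex function $f-f(x)-\ip v{\cdot-x}$ has mean at most
$C\int_0^rm(\B(x,\varrho))\varrho^{1-n}d\varrho\le C\Lambda'r^2$ on the sphere
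of radius $r$ about $x$. So it is at most $C\Lambda'r^2$ on $\B(x,r/2)$, and
its subgradients on $\B(x,r/4)$ have norm at most $C\Lambda'r$. Taking
$\Lambda'=\Lambda/C$ proves \eqref{eq:weak}.

Write $R(a,b)=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$. If $b,b'\in E_\Lambda$ and
$a,a'\in\B(0,2)$ satisfy $\|a-b\|\le d$ and $\|a'-b'\|\le d$, then
\begin{equation}\label{eq:R}
0\le R(a,b)\le\Lambda d^2,\qquad
|R(a,b)-R(a',b')|\le2\Lambda d(\|a-a'\|+\|b-b'\|).
\end{equation}
The first bound is clear, and it implies the second when $\|b-b'\|\ge d$.
Otherwise $R(\cdot,b)$ is $2\Lambda d$-Lipschitz on $[a,a']$, and we use the
identity
$R(a',b)-R(a',b')=R(b',b)+\ip{\nabla f(b')-\nabla f(b)}{a'-b'}$.

\textbf{Step 2: The iteration without memory.}
For $\bar p=0$, the iterates and the residuals $F_k=f(x_k)-f(x_0)+\delta$
satisfy
\[
x_{k+1}=x_k-F_k\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|^2},\qquad
F_0=\delta,\qquad F_{k+1}=R(x_{k+1},x_k)
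\]
whenever $f$ is differentiable at $x_k$. Let $\eta=1/72$ and
$\Lambda_k=2^k\eta/\delta$. Let $U_k$ be the set of $x_0\in\B(0,1)$ such that
$x_j\in E_{\Lambda_j}$ for all $j<k$. We claim that, as functions of
$x_0\in U_k$,
\[
0\le F_k\le4^{-k}\delta,\qquad\Lip F_k\le16\eta2^{-k},\qquad
\Lip(x_k-x_0)\le\tfrac12(1-2^{-k}).
\]
This is clear for $k=0$. Suppose that it holds up to $k$, and work on
$U_{k+1}$. We have $\|x_{k+1}-x_k\|\le4^{-k}\delta$, and so
$x_{k+1}\in\B(0,2)$. The map $v\mapsto v/\|v\|^2$ is $1$-Lipschitz on
$\{\|v\|\ge1\}$. Hence
\[
\Lip(x_{k+1}-x_k)\le16\eta2^{-k}+2\cdot4^{-k}\delta\Lambda_k=2^{-k-2}.
\]
By \eqref{eq:R} with $d=4^{-k}\delta$, we get
$F_{k+1}\le\eta2^{-k}d\le d/4$ and $\Lip F_{k+1}\le8\eta2^{-k}$. This proves
the claim.

\textbf{Step 3: The exceptional set.}
The map $x_0\mapsto x_k$ has a $2$-Lipschitz inverse on $U_k$. So
\eqref{eq:weak} gives $|U_k\setminus U_{k+1}|\le C2^{-k}\delta$, and
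$U:=\bigcap_kU_k$ omits measure at most $C\delta$ of $\B(0,1)$. On $U$ the
iterates converge to a solution $\bar x$, and $x_0\mapsto\bar x$ also has a
$2$-Lipschitz inverse. Hence, for almost every $x_0\in U$, the limit $\bar x$
lies in some $E_\Lambda$.

For such $x_0$, let $d_k=\|x_k-\bar x\|$, which is nonincreasing. The first
bound in \eqref{eq:R}, with $d=F_k$, gives $F_{k+1}\le F_k/4$. Therefore
\[
d_{k+1}\le\tfrac43F_{k+1}
\le\tfrac43\|\nabla f(x_{k+1})-\nabla f(x_k)\|\,\|x_{k+1}-x_k\|
\le\tfrac{16}3\Lambda d_k^2.
\]
Finally, $\|\nabla f(x_k)-\nabla f(x_0)\|\le\frac43\Lambda_0\delta=1/54$. So
these gradients have positive pairwise inner products, and no step violates an
earlier halfspace. The iterates are thus the same for every $\bar p$.
\end{proof}

\begin{example}\label{ex:sharp}
(The order $\delta$ is sharp) Take $g$ and $r_9$ from Section \ref{sec:tail}
with $\epsilon_i\sim i^{-2}$. For small $\lambda>0$, put
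$s^*=-2-\lambda r_9(\bar\omega)$, and define $f:\R^2\to\R$ by
\[
f(s,t)=\smax\big(-s,\;4s,\;5+s/2+\lambda g((s-s^*)/\lambda)\big)-t.
\]
This is a convex $\mathcal C^1$ function with $1\le\|\nabla f\|\le5$. For
$\bar p\ge1$, Algorithm \ref{alg:CIP} started at $(-7,-13)$, where $f=20$,
visits $(3,-3)$, $(0,0)$ and $(-2,4)$. It then follows the orbit of Lemma
\ref{lem:tail}, which is not quadratically convergent. All nearby starting
points are also sent to $(0,0)$ in two steps. Changing the level only
translates the problem in $t$. So every $x_0$ in a strip around $s=-7$ is a bad
starting point for $f-f(x_0)+20$.

Now let $0<\delta\le1$, and consider $\frac\delta{20}f(20x/\delta)$. It
satisfies the hypotheses of Theorem \ref{thm:near} with $\Gamma=5$. Its bad
starting points cover a strip whose intersection with $\B(0,1)$ has measure at
least a fixed multiple of $\delta$. Adding unused coordinates extends the
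example to every $n\ge2$.
\end{example}

\section{Conclusion}

The second order hypotheses in \cite{Pan14} cannot be replaced by
differentiability together with a random choice of starting point and affine
perturbation. For the CIP in dimension at least three with $\bar p\ge3$, every
summable sequence of error ratios occurs, asymptotically, on an open set of
data. Starting at a residual $\delta$ makes the failure of quadratic
convergence an event of probability $O(\delta)$, and no better order holds in
general.

Our construction uses stored halfspaces, and it uses the fact that an affine
perturbation does not change the difference of two cuts. We do not know whether
such examples exist for $\bar p=0$ under a random linear term, or whether they
can be made to survive random nonlinear perturbations.

\end{document}
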